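\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[colorlinks]{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Gs}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Eq}[1]{Eq.~(\ref{#1})}
\DeclareMathOperator*{\argmin}{argmin}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Lemma,sibling=theorem]{lemma}
\declaretheorem[name=Proposition,sibling=theorem]{proposition}
\declaretheorem[name=Definition,sibling=theorem]{definition}
\declaretheorem[name=Remark]{remark}

\title{\sffamily\bfseries A Short Proof of Consistency and Rates\\ for Nonlinear Multitask Learning}
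\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Tasks whose outputs obey a nonlinear constraint can be learned by fitting one kernel ridge regression per task and decoding the results jointly. Ciliberto, Rudi, Rosasco and Pontil showed that this method is universally consistent and bounded its excess risk. Their proofs rest on an operator-theoretic analysis of ridge regression imported from earlier work. In this paper we derive both results from one deterministic inequality, obtained in a few lines by testing the normal equation against the error. The proof is self-contained and uses no population ridge solution, resolvent estimate or spectral theory. It also removes the logarithm of the number of tasks from the bound and improves the dependence on the confidence level.
\end{abstract}

\section{Introduction}

A basic question about any learning algorithm is whether its risk approaches the best possible one as data accumulate, and how fast. In multitask learning (MTL) with nonlinear output relations, the predictions for all tasks must jointly lie in a given set, so the admissible predictors do not form a linear space. Ciliberto, Rudi, Rosasco and Pontil \cite{source} proposed an estimator for this setting and answered the question for it. Their main result is almost sure universal consistency, which they complement with a learning rate of order $n^{-1/4}$.

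Their analysis has two steps. A comparison inequality first reduces the problem to ridge regression with outputs in a Hilbert space. The regression error is then controlled by quoting \cite[Lemma 18]{self}, which extends techniques of \cite{caponnetto} to infinite-dimensional outputs. Most of the work is in this second step. More elementary treatments of ridge regression have since appeared \cite{park,mourtada}, but they yield either a slower rate or a bound in expectation (see Sec.~\ref{sec:previous}).

Our contribution is a short replacement for the second step. We bound the distance from the ridge estimator to an \emph{arbitrary} element of the hypothesis space, for every sample and every regularization parameter. Taking that element close to the regression function gives consistency, and taking it equal to the regression function gives the rate. The sample enters through one scalar, which we control with Hoeffding's lemma for real random variables. We also prove the comparison inequality, so that all three theorems of \cite[Sec.~4]{source} are obtained without quoting any result on ridge regression.

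\section{Problem Formulation}\label{sec:problem}

We work in the setting of \cite{source}. Let $\X$ be a Polish space, $\Y=[a,b]$, and $\Cs\subseteq\Y^T$ a nonempty \emph{constraint set}. Task $t=1,\dots,T$ has a distribution $\rho_t$ on $\X\times\Y$, and all tasks share the input marginal $\rho_\X$. Given a loss $\ell:\Y\times\Y\to\R$, the \emph{expected risk} and its infimum over measurable predictors are
\begin{equation}
\E(f)=\frac1T\sum_{t=1}^T\int\ell(f_t(x),y)\,d\rho_t(x,y),\qquad \E^*=\inf_{f:\X\to\Cs}\E(f).
\end{equation}
The training set of task $t$ consists of the first $n_t$ terms of an i.i.d.\ sequence $(x_{it},y_{it})_{i\ge1}$ with law $\rho_t$. Independence between different tasks is not required. We write $N=(n_1,\dots,n_T)$ and $n_0=\min_t n_t$.

Let $k$ be a measurable kernel on $\X$ with a separable reproducing kernel Hilbert space $\Gs$, and suppose $k(x,x)\le\kappa^2$ for some $\kappa>0$. Every bounded continuous kernel qualifies. The estimator of \cite{source} is a measurable map $\widehat f_N:\X\to\Cs$ with
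\begin{equation}\label{eq:estimator}
\widehat f_N(x)\in\argmin_{c\in\Cs}\sum_{t=1}^T\sum_{i=1}^{n_t}\alpha_{it}(x)\,\ell(c_t,y_{it}),\qquad
(\alpha_{it}(x))_i=(K_t+n_t\la_tI)^{-1}K_{tx},
\end{equation}
where $\la_t>0$, $(K_t)_{ij}=k(x_{it},x_{jt})$ and $(K_{tx})_i=k(x,x_{it})$. A measurable choice of minimizer exists whenever $\Cs$ is closed \cite[Lemma A.3.18]{steinwart}. Our results hold for every such choice.

\subsection{Background: SELF Losses}

The assumption on the loss comes from \cite{self,source}.

\begin{definition}[SELF]
The loss $\ell$ is a \emph{Structure Encoding Loss Function} if $\ell(y,y')=\ip{\psi(y)}{V\psi(y')}_\Hs$ on $\Y\times\Y$, for some Hilbert space $\Hs$, continuous map $\psi:\Y\to\Hs$ and bounded operator $V$ on $\Hs$.
\end{definition}

We assume throughout that $\ell$ is SELF, and set $\Psi=\max_y\|\psi(y)\|_\Hs$ and
\begin{equation}
g_t^*(x)=\int\psi(y)\,d\rho_t(y|x),\qquad \widehat g_t(x)=\sum_{i=1}^{n_t}\alpha_{it}(x)\,\psi(y_{it}).
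\end{equation}
By linearity, \Eq{eq:estimator} says that $\widehat f=\widehat f_N$ satisfies
\begin{equation}\label{eq:decoding}
\widehat f(x)\in\argmin_{c\in\Cs}\sum_{t=1}^T\ip{\psi(c_t)}{V\widehat g_t(x)}_\Hs .
\end{equation}

We write $L^2$ for the $\rho_\X$-square-integrable functions from $\X$ to $\Hs$. The hypothesis space $\F=\Hs\otimes\Gs$ consists of the Hilbert--Schmidt operators from $\Gs$ to $\Hs$, with $(z\otimes\phi)\phi'=\ip{\phi}{\phi'}_\Gs\,z$. We regard $u\in\F$ as the bounded function $u(x)=uk_x$, where $k_x=k(x,\cdot)$. Thus
\begin{equation}\label{eq:reproducing}
\ip{z}{u(x)}_\Hs=\ip{z\otimes k_x}{u}_\F\qquad\text{for all } z\in\Hs.
\end{equation}

\section{Ridge Regression via the Normal Equation}\label{sec:ridge}

This section contains the main step of the argument. It concerns one task, so we drop the index $t$. We denote by $P$ the integral in $(x,y)$ with respect to the distribution of the task, and by $P_n$ the average over its $n$ training points. All proofs are in the Appendix.

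\subsection{A Deterministic Error Bound}

The only property of $\widehat g$ that we need is the usual first order condition of ridge regression.

\begin{restatable}[Normal Equation]{proposition}{PNormal}\label{prop:normal}
We have $\widehat g\in\F$, and for all $u\in\F$
\[
\la\ip{\widehat g}{u}_\F=P_n\ip{\psi(y)-\widehat g(x)}{u(x)}_\Hs .
\]
\end{restatable}

This equation involves two empirical moments. We collect them in one vector of the Hilbert space $\F\oplus(\Gs\otimes\Gs)$ and measure its deviation:
\begin{equation}\label{eq:eps}
w(x,y)=\big(\psi(y)\otimes k_x,\ k_x\otimes k_x\big),\qquad \eps=\|P_nw-Pw\|.
\end{equation}

\begin{restatable}[Error Bound]{lemma}{LError}\label{lem:error}
For every training set, every $\la>0$ and every $g\in\F$,
\[
\|\widehat g-g\|_{L^2}\le\Big(1+\frac\eps\la\Big)^2\Big(\|g^*-g\|_{L^2}+\sqrt\la\,\big(1+\|g\|_\F\big)\Big).
\]
\end{restatable}

The proof takes $u=\widehat g-g$ in the normal equation and exchanges $P_n$ for $P$ once on each side. Each exchange costs a factor $1+\eps/\la$. The lemma does not require $\eps<\la$. This matters for the learning rate, where $\eps$ and $\la$ are both of order $n^{-1/2}$.

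\subsection{Size of the Deviation}

The vector $w$ has norm at most $M=\kappa\sqrt{\Psi^2+\kappa^2}$, so $\eps$ has Gaussian tails. This is well known (see e.g.\ \cite{pinelis}). We use it in the following form, which has a short direct proof.

\begin{restatable}{lemma}{LMoment}\label{lem:moment}
The random variable $Z=n\eps^2/(16M^2)$ satisfies $\EE\,e^{Z}\le e^{1/2}$.
\end{restatable}

\section{Generalization Properties of the Multitask Estimator}\label{sec:theory}

We now return to $T$ tasks. The link between regression error and excess risk is the following result of \cite{source}, with the same constant.

\begin{restatable}[Comparison Inequality]{theorem}{TComparison}\label{thm:comparison}
Let $\widehat g_1,\dots,\widehat g_T:\X\to\Hs$ be any measurable functions, and let $\widehat f:\X\to\Cs$ be measurable and satisfy \Eq{eq:decoding}. Then
\[
\E(\widehat f)-\E^*\le q_{\Cs,\ell,T}\sqrt{\frac1T\sum_{t=1}^T\|\widehat g_t-g_t^*\|_{L^2}^2},\qquad
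q_{\Cs,\ell,T}=2\sup_{c\in\Cs}\sqrt{\frac1T\sum_{t=1}^T\|V^*\psi(c_t)\|_\Hs^2}.
\]
\end{restatable}

If $\la\to0$ and $\eps/\la\to0$, Lemma~\ref{lem:error} shows that $\widehat g$ is asymptotically at least as close to any fixed $g\in\F$ as $g^*$ is. When $\F$ is dense in $L^2$, this forces $\widehat g\to g^*$ and gives the main theorem.

\begin{restatable}[Universal Consistency]{theorem}{TConsistency}\label{thm:consistency}
Let $\X$ be compact and let $k$ be continuous and universal, meaning that $\Gs$ is dense in $C(\X)$. Take $\la_t=n_t^{-1/4}$. Then, almost surely,
\[
\lim_{n_0\to\infty}\E(\widehat f_N)=\E^*.
\]
\end{restatable}

If $g^*$ belongs to $\F$, we can instead take $g=g^*$ in Lemma~\ref{lem:error} and obtain a finite sample bound.

\begin{restatable}[Learning Rate]{theorem}{TRate}\label{thm:rate}
Suppose that $g_t^*\in\F$ for all $t$, and take $\la_t=n_t^{-1/2}$. For every $\tau>0$, with probability at least $1-5e^{-\tau}$,
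\[
\E(\widehat f_N)-\E^*\le q_{\Cs,\ell,T}\;h_\ell\;\tau\;n_0^{-1/4},\qquad
h_\ell=(1+16M^2)\big(1+\max_t\|g_t^*\|_\F\big).
\]
\end{restatable}

\noindent{\bf Recovering the Original Bound.} The bound stated in \cite{source} has $\tau^2\log T$ in place of $\tau$ and holds with probability $1-8e^{-\tau}$. It is vacuous unless $\tau>\log8$. In that range, and for $T\ge2$, we have $\tau\log T>\log8\cdot\log2>1$, so Thm.~\ref{thm:rate} implies it. The statement in \cite{source} leaves $h_\ell$ unspecified. Our value differs from the one in its proof, but depends on the same three quantities $\kappa$, $\Psi$ and $\max_t\|g_t^*\|_\F$, and on nothing else.

\begin{remark}[A Single Task]
The original bound must be read with $T\ge2$, since its right hand side vanishes at $T=1$. For example, let $\X$ be a point, $k=1$, $\ell$ the square loss and $y$ uniform on $\Cs=[0,1]$. Then $\widehat f_N$ is the sample mean, whose excess risk is almost surely positive. Thm.~\ref{thm:rate} covers $T=1$ as well.
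\end{remark}

\section{Connection to Previous Work: Analyses of Ridge Regression}\label{sec:previous}

The estimator and the comparison inequality are due to \cite{source}, building on \cite{self}. Our proof of Thm.~\ref{thm:comparison} is their plug-in argument, carried out pointwise. The simplification lies in the treatment of the regression error.

\medskip
\noindent{\bf Operator Methods.} Measuring the sample by the two deviations in \Eq{eq:eps} goes back at least to \cite{devito}. The integral operator approach \cite{devito,smale,caponnetto} was adapted to structured prediction in \cite{self,localized,ile}. It writes $\widehat g$ through the inverse of the regularized empirical covariance and compares it with the population ridge solution. One then has to bound several products of operators and to analyze the bias of the population solution separately. The closest argument to ours that we know is in the appendix of \cite{localized}, which uses an operator form of \Eq{eq:lower} below within such a decomposition. Lemma~\ref{lem:error} replaces the decomposition, the operator estimates and the bias analysis together. On the other hand, operator methods give faster rates under additional regularity assumptions \cite{caponnetto,ile}, which we do not pursue.

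\medskip
\noindent{\bf Elementary Analyses.} Park and Muandet \cite{park} give a short proof of consistency in probability for Hilbert-valued ridge regression, in the style of \cite{smale}. It also passes through the population ridge solution. Its estimation bound is of order $1/(\la\sqrt n)$, which does not vanish at $\la=n^{-1/2}$ and leads to the rate $n^{-1/8}$ in the present problem. Mourtada and Rosasco \cite{mourtada} obtain sharper bounds from exchangeability and operator convexity, but in expectation and for well-specified models. Luise et al.\ \cite{luise} bound the risk directly by deviations of the two moments, for a different estimator whose norm is constrained in advance. None of these results gives both Thm.~\ref{thm:consistency} and Thm.~\ref{thm:rate}.

\medskip
\noindent{\bf Energy Estimates.} Testing an equation against the difference between its solution and an arbitrary competitor is classical in numerical analysis. The proof of Lemma~\ref{lem:error} follows the pattern of Strang's first lemma \cite[Sec.~4.1]{ciarlet}, with the empirical measure in the role of a quadrature rule. The convexity argument that replaces the union bound over tasks is likewise a standard way to average exponential moments.

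\section{Discussion}

We showed that the consistency and the learning rate of nonlinear MTL follow from one inequality for the normal equation and one exponential moment. The inequality is deterministic, and $\eps$ does not depend on $\la$. The consistency proof therefore applies to any sampling scheme and any choice of $\la$, including a data-dependent one, for which $\la\to0$ and $\eps/\la\to0$ almost surely in each task. It would be interesting to know whether an equally short argument gives the faster rates that depend on the effective dimension.

{\small
\begin{thebibliography}{99}

\bibitem{source} C.~Ciliberto, A.~Rudi, L.~Rosasco, and M.~Pontil. Consistent multitask learning with nonlinear output relations. arXiv:1705.08118, 2017.

\bibitem{self} C.~Ciliberto, A.~Rudi, and L.~Rosasco. A consistent regularization approach for structured prediction. In \emph{Advances in Neural Information Processing Systems}, pages 4412--4420, 2016. arXiv:1605.07588.

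\bibitem{caponnetto} A.~Caponnetto and E.~De~Vito. Optimal rates for the regularized least-squares algorithm. \emph{Foundations of Computational Mathematics}, 7(3):331--368, 2007.

\bibitem{park} J.~Park and K.~Muandet. Regularised least-squares regression with infinite-dimensional output space. arXiv:2010.10973, 2020.

\bibitem{mourtada} J.~Mourtada and L.~Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.

\bibitem{steinwart} I.~Steinwart and A.~Christmann. \emph{Support Vector Machines}. Springer, 2008.

\bibitem{pinelis} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22(4):1679--1706, 1994.

\bibitem{devito} E.~De~Vito, L.~Rosasco, A.~Caponnetto, U.~De~Giovannini, and F.~Odone. Learning from examples as an inverse problem. \emph{Journal of Machine Learning Research}, 6:883--904, 2005.

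\bibitem{smale} S.~Smale and D.-X.~Zhou. Learning theory estimates via integral operators and their approximations. \emph{Constructive Approximation}, 26(2):153--172, 2007.

\bibitem{localized} C.~Ciliberto, F.~Bach, and A.~Rudi. Localized structured prediction. In \emph{Advances in Neural Information Processing Systems}, 2019. arXiv:1806.02402.

\bibitem{ile} C.~Ciliberto, L.~Rosasco, and A.~Rudi. A general framework for consistent structured prediction with implicit loss embeddings. \emph{Journal of Machine Learning Research}, 21:1--67, 2020.

\bibitem{luise} G.~Luise, D.~Stamos, M.~Pontil, and C.~Ciliberto. Leveraging low-rank relations between surrogate tasks in structured prediction. arXiv:1903.00667, 2019.

\bibitem{ciarlet} P.~G.~Ciarlet. \emph{The Finite Element Method for Elliptic Problems}. North-Holland, 1978.

\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

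\end{thebibliography}
}

\newpage
\appendix
\section*{Appendix}

This appendix proves the statements of Sec.~\ref{sec:ridge} and Sec.~\ref{sec:theory}, in order.

\section{Theoretical Analysis}

\subsection{The Ridge Estimator of a Single Task}

\PNormal*

\begin{proof}
Let $\beta_i=\sum_j[(K+n\la I)^{-1}]_{ij}\,\psi(y_j)$. Since $K$ is symmetric, $\widehat g=\sum_i\beta_i\otimes k_{x_i}\in\F$. Multiplying $(\beta_i)_i$ by $K+n\la I$ gives $\widehat g(x_i)+n\la\beta_i=\psi(y_i)$. Hence $\la\widehat g=P_n[(\psi(y)-\widehat g(x))\otimes k_x]$, and the claim follows from \Eq{eq:reproducing}.
\end{proof}

\LError*

\begin{proof}
Let $A$ and $B$ be the two components of $P_nw-Pw$. Both have Hilbert--Schmidt norm at most $\eps$. By \Eq{eq:reproducing} and the identity $v(x)\otimes k_x=v\circ(k_x\otimes k_x)$, for all $u,v\in\F$,
\begin{align}
\big|(P_n-P)\ip{\psi(y)}{u(x)}_\Hs\big|&=|\ip{A}{u}_\F|\le\eps\|u\|_\F,\label{eq:linear}\\
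\big|(P_n-P)\ip{v(x)}{u(x)}_\Hs\big|&=|\ip{v\circ B}{u}_\F|\le\eps\|v\|_\F\|u\|_\F.\label{eq:bilinear}
\end{align}
The training set is fixed, so we may take $u=\widehat g-g$. Put $s=(\|u\|_{L^2}^2+\la\|u\|_\F^2)^{1/2}$ and $\theta=1+\eps/\la$. By \Eq{eq:bilinear} with $v=u$,
\begin{equation}\label{eq:lower}
s^2\le P_n\|u(x)\|_\Hs^2+(\la+\eps)\|u\|_\F^2\le\theta\,\big(P_n\|u(x)\|_\Hs^2+\la\|u\|_\F^2\big).
\end{equation}
Substituting $\widehat g=g+u$ in the normal equation gives
\begin{align*}
P_n\|u(x)\|_\Hs^2+\la\|u\|_\F^2
&=P_n\ip{\psi(y)-g(x)}{u(x)}_\Hs-\la\ip{g}{u}_\F\\
&\le\ip{g^*-g}{u}_{L^2}+(\eps+\la)(1+\|g\|_\F)\|u\|_\F\\
&\le\theta\,\big(\|g^*-g\|_{L^2}+\sqrt\la\,(1+\|g\|_\F)\big)\,s.
\end{align*}
The second line uses \Eq{eq:linear}, \Eq{eq:bilinear} with $v=g$, and $P\ip{\psi(y)}{u(x)}_\Hs=\ip{g^*}{u}_{L^2}$. The third uses $\|u\|_{L^2}\le s$ and $\sqrt\la\|u\|_\F\le s$. If $s=0$ the claim is trivial. Otherwise insert this bound in \Eq{eq:lower}, divide by $s$, and use $\|u\|_{L^2}\le s$ again.
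\end{proof}

\LMoment*

\begin{proof}
We use Hoeffding's lemma \cite{hoeffding}: a centered real random variable with $|\xi|\le r$ satisfies $\EE e^\xi\le e^{r^2/2}$. The vectors $D_i=(w(x_i,y_i)-Pw)/(2M)$ are independent, centered and of norm at most $1$. Their partial sums $S_m$, with $S_0=0$, obey
\[
\|S_m\|^2\le\|S_{m-1}\|^2+2\ip{S_{m-1}}{D_m}+1 .
\]
Let $a_m=1/(2(n+m))$. Then $a_m+2a_m^2\le a_m+2a_ma_{m-1}=a_{m-1}$. Applying Hoeffding's lemma to $\xi=2a_m\ip{S_{m-1}}{D_m}$, conditionally on $S_{m-1}$, gives
\[
\EE\,e^{a_m\|S_m\|^2}\le e^{a_m}\,\EE\,e^{(a_m+2a_m^2)\|S_{m-1}\|^2}\le e^{1/(2n)}\,\EE\,e^{a_{m-1}\|S_{m-1}\|^2}.
\]
Iterate from $m=n$ down to $m=1$, and note that $a_n\|S_n\|^2=Z$.
\end{proof}

\subsection{From Regression Error to Excess Risk}

\TComparison*

\begin{proof}
Let $r(x,c)=\frac1T\sum_t\ip{\psi(c_t)}{Vg_t^*(x)}_\Hs$, and define $\widehat r$ in the same way from the $\widehat g_t$. Conditioning on $x$ shows that $\E(f)=\int r(x,f(x))\,d\rho_\X(x)$ for every measurable $f:\X\to\Cs$. By Cauchy--Schwarz in $\Hs^T$, for all $c\in\Cs$,
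\[
|r(x,c)-\widehat r(x,c)|\le\tfrac12\,q_{\Cs,\ell,T}\,\Delta(x),\qquad
\Delta(x)=\Big(\frac1T\sum_{t=1}^T\|\widehat g_t(x)-g_t^*(x)\|_\Hs^2\Big)^{1/2}.
\]
Since $\widehat r(x,\widehat f(x))\le\widehat r(x,f(x))$, it follows that $r(x,\widehat f(x))-r(x,f(x))\le q_{\Cs,\ell,T}\,\Delta(x)$. Integrate, use $\int\Delta\,d\rho_\X\le(\int\Delta^2d\rho_\X)^{1/2}$, and take the supremum over $f$.
\end{proof}

\subsection{Consistency and Learning Rate}

\TConsistency*

\begin{proof}
Fix a task, and index its quantities by the sample size $n$. By Lemma~\ref{lem:moment} and Markov's inequality, $\Pr(Z_n>2\log n)\le e^{1/2}n^{-2}$. By Borel--Cantelli, almost surely $\eps_n=O(\sqrt{(\log n)/n})$, and so $\eps_n/\la_n\to0$. On this event Lemma~\ref{lem:error} and the triangle inequality give
\[
\limsup_{n\to\infty}\|\widehat g_n-g^*\|_{L^2}\le2\,\|g^*-g\|_{L^2}\qquad\text{for all } g\in\F.
\]
The space $\Gs$ is dense in $C(\X)$, hence in the scalar space $L^2(\rho_\X)$. The closure of $\F$ in $L^2$ therefore contains all simple functions, and so is all of $L^2$. Thus the limit superior is zero. Almost surely this holds for all $T$ tasks at once, and Thm.~\ref{thm:comparison} gives the result.
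\end{proof}

\TRate*

\begin{proof}
Let $\eps_t$ and $Z_t$ be the variables of Lemma~\ref{lem:moment} for task $t$, so that $\eps_t/\la_t=4M\sqrt{Z_t}$. By Cauchy--Schwarz, $(1+\eps_t/\la_t)^2\le(1+16M^2)(1+Z_t)$. Lemma~\ref{lem:error} with $g=g_t^*$ then gives $\|\widehat g_t-g_t^*\|_{L^2}\le h_\ell\,n_0^{-1/4}(1+Z_t)$. By Thm.~\ref{thm:comparison},
\[
\E(\widehat f_N)-\E^*\le q_{\Cs,\ell,T}\,h_\ell\,n_0^{-1/4}\,U,\qquad U=\Big(\frac1T\sum_{t=1}^T(1+Z_t)^2\Big)^{1/2}.
\]
The function $v\mapsto e^{\sqrt v}$ has second derivative $e^{\sqrt v}(\sqrt v-1)/(4v^{3/2})$, so it is convex on $[1,\infty)$. Jensen's inequality and Lemma~\ref{lem:moment} yield
\[
\EE\,e^U\le\frac1T\sum_{t=1}^T\EE\,e^{1+Z_t}\le e^{3/2}<5 .
\]
By Markov's inequality, $U\le\tau$ with probability at least $1-5e^{-\tau}$.
\end{proof}

\end{document}
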